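\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\allowdisplaybreaks[4]
\newcommand{\pk}[1]{\mathbf{P}\{#1\}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\oF}{\overline{F}}
\newcommand{\oG}{\overline{G}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\sgn}{sign}

\begin{document}
\title{Optimal Estimation of Joint Tails in Scale Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(X,Y)=(RU_1,RU_2)$, where $R$ has a Weibull-type tail and is independent of the bounded vector $(U_1,U_2)$. The law of $(U_1,U_2)$ is unknown; we require only a doubling condition on the tails of $U_1$ and $\min(U_1,U_2/a)$ at their endpoints. We show that the constant governing the decay of $\pk{X>x,Y>ax}$ can be estimated from $n$ observations with error $O(\ln^{-2}n)$, without knowing the law of $R$. If the law of $X$ is known, or if $R$ is generalised gamma with unknown parameters, then the joint tail probability itself can be estimated with vanishing relative error down to the level $\exp(-o(\ln^2n))$. Both orders are minimax optimal, even when the radial law and the margins are given. We apply the results to the residual dependence index, the joint conditional excess distribution and convex limit sets.
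\end{abstract}

\maketitle

\section{Introduction}
Consider a random vector
\begin{equation}\label{model}
(X,Y)=(RU_1,RU_2),
\end{equation}
where the radius $R>0$ has distribution function $F$ and is independent of the bounded angular vector $(U_1,U_2)$. Elliptical and Dirichlet vectors are of this form. We scale $R$ so that $U_1$ has upper endpoint 1, fix $a>0$, and study
$$p_a(x):=\pk{X>x,\,Y>ax}.$$
Let $1/\alpha$ be the upper endpoint of $\min(U_1,U_2/a)$, which we assume to be positive. We write $F\in GMDA(w)$ if $\oF:=1-F$ is positive and
$$\lim_{x\to\infty}\oF(x+t/w(x))/\oF(x)=e^{-t},\qquad t\in\mathbb R,$$
and we put $v(x):=xw(x)$. For such $F$ and two models of the angular vector, Hashorva (2012) obtained expansions of the form
\begin{equation}\label{H}
p_a(x)\sim L(1/v(\alpha x))\,v(\alpha x)^{-\gamma}\,\oF(\alpha x),\qquad x\to\infty,
\end{equation}
with $\gamma\ge0$ and $L$ slowly varying at 0. Here $\alpha=1$ in his Model A, and $\alpha=a_\rho>1$ in his Model B. In the latter, if $a=1$ and $v$ is regularly varying with index $\lambda$, the residual dependence index is $\eta=\alpha^{-\lambda}$. Related asymptotics can be found in Berman (1992), Hashorva et al.\ (2010), Nolde (2014) and Engelke et al.\ (2019).

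The motivation for \eqref{H} was statistical, but the estimation of $\alpha$ was left open in that paper. This parameter is determined by the endpoint of an unobserved variable, and an error of order $1/v(\alpha x)$ in it changes \eqref{H} by a constant factor. For a Weibull-type radius, the ratio of the sample maxima of $X$ and $\min(X,Y/a)$ typically misses $\alpha$ by a term of order $\ln\ln n/\ln n$. That is too much even at the edge of the sample, where $v$ has order $\ln n$.

General methods for joint tails need much less structure than \eqref{model}. Draisma et al.\ (2004) extrapolate in the model of Ledford and Tawn (1996) under a second order condition. De Valk (2016) reaches probabilities $p=n^{-c}$ under a large deviation assumption, with consistency in the sense $\ln\widehat p/\ln p\to1$. The constant $\alpha$ also describes the limit set of the sample cloud (Nolde and Wadsworth (2022)). Inference for limit sets is developed by Simpson and Tawn (2024), Wadsworth and Campbell (2024) and Leonelli and Gamerman (2026); we know of no minimax rates for it. On the logarithmic scale, finding $\alpha$ is a deconvolution problem. Goldenshluger and Tsybakov (2004) and Brunel et al.\ (2021) estimate endpoints under known Gaussian noise by shifting the sample maximum. The latter also prove a lower bound close to $\ln^{-2}n$ for convex supports, well below their upper bound. Capitao-Miniconi et al.\ (2023) recover supports under unknown noise with independent components.

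How far beyond the sample can one estimate $p_a(x)$ if $\alpha$, $\gamma$ and $L$ are unknown? We answer this when $v$ is regularly varying with index $\lambda>0$, and the tails of $U_1$ and $\min(U_1,U_2/a)$ are doubling at their endpoints. Doubling is weaker than the regular variation behind \eqref{H}, and involves no rate of convergence.
\begin{itemize}
\item[(I)] The constant $\alpha$ can be estimated with error $O(\ln^{-2}n)$, although both $F$ and the angular law are unknown.
\item[(II)] Suppose that the law of $X$ is known, or that $R$ is generalised gamma with unknown parameters. Then $p_a(x)$ can be estimated with vanishing relative error whenever $p_a(x)\to0$ and $\ln(1/p_a(x))=o(\ln^2n)$. In the generalised gamma case $\lambda$ is also estimated with error $O(\ln^{-2}n)$.
\item[(III)] Neither the rate in (I) nor the range in (II) can be improved uniformly over the model, even if $F$ and both margins are known.
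\end{itemize}
The range in (II) includes probabilities smaller than every power of $1/n$.

The reason for the square is as follows. A sample determines the first $M\asymp\ln n$ moments very accurately. For doubling laws on $[0,1]$, these determine all moments of order $o(M^2)$, because $t^r$ is close to a polynomial of degree about $\sqrt r$. The probability $p_a(x)$ depends on the angular law through a single moment, of order $v(\alpha x)$.

The polynomial approximation goes back to Newman and Rivlin (1976), and a similar gain separates the Lanczos method from the power method (Kuczy\'nski and Wo\'zniakowski (1992)). Moment matching is an established tool for mixtures, see Wu and Yang (2019, 2020). We eliminate the unknown radius by a cross-relation like that used in blind channel identification (Xu et al.\ (1995)). Our main technical step, Lemma \ref{key}, is a stability estimate for moments which also allows for an unknown Weibull index.

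The paper is arranged as follows. Section 2 treats an unknown radial law and Section 3 a generalised gamma radius. Lower bounds are stated in Section 4, and Section 5 gives three applications. The proofs are collected in Section 6.

\section{Estimation Under an Unknown Radial Law}
Throughout, $K,N\ge2$ are integers and $t_+:=\max(t,0)$. Factors in a product of random variables are independent unless their joint law has been specified. Put
$$V:=(U_1)_+,\qquad W:=\alpha\min(U_1,U_2/a)_+,\qquad Z:=\min(X,Y/a)_+ .$$
Then $V,W\in[0,1]$, $p_a(x)=\pk{Z>x}$ for $x>0$, and
\begin{equation}\label{rep}
X_+=RV,\qquad Z=RW/\alpha .
\end{equation}
For $T\ge0$ let $m_r(T):=\E T^r$, with $m_0(T):=1$. We write $T\in\DD_K$ if $T\in[0,1]$ and
\begin{equation}\label{DK}
m_u(T)\le K\Bigl(\frac{1+r}{1+u}\Bigr)^Km_r(T),\qquad 0\le u\le r.
\end{equation}
In particular $m_r(T)\ge K^{-1}(1+r)^{-K}$. Our angular assumption is
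\begin{itemize}
\item[(A)] $V,W\in\DD_K$ and $\alpha\le K$.
\end{itemize}
For the radius we use one of the following conditions.
\begin{itemize}
\item[(R1)] $m_{2j}(R)\le K^jm_j(R)^2<\infty$ for all integers $j\ge1$.
\item[(R2)] $F\in GMDA(w)$, and $v$ is regularly varying with index $\lambda>0$.
\end{itemize}
Condition (R2) is what we mean by a Weibull-type tail.

\begin{lem}\label{basic}
(i) If $T\in[0,1]$ satisfies the doubling condition
$$\pk{T>1-2s}\le B\,\pk{T>1-s},\qquad s>0,$$
then $T\in\DD_K$ for some $K$ depending only on $B$.

(ii) If $T,T'\in\DD_K$ and $c\in[1/K,K]$, then $TT'\in\DD_{K^2}$, and $T^c\in\DD_{K'}$ with $K'$ depending only on $K$.

(iii) Under (R2) we have $-\ln\oF(x)\sim v(x)/\lambda$, and (R1) holds for some $K$.
\end{lem}

Thus (A) holds for some $K$ whenever $V$ and $W$ have regularly varying tails at 1, as for non-degenerate elliptical vectors. It also holds when $a=1$ and $U_1,U_2$ are independent with the Cantor distribution, although these tails are not regularly varying.

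Given $n$ independent copies of $(X,Y)$, denote by $\widehat m_j(Z)$ and $\widehat m_j(X_+)$ the empirical moments. Call $(\beta,W',V')$ an \emph{$N$-fit} if $\beta\in[1/N,N]$, $W',V'\in\DD_N$ and
\begin{equation}\label{fit}
\Bigl|\ln\frac{\widehat m_j(Z)}{\widehat m_j(X_+)}-\ln\frac{m_j(W')}{\beta^jm_j(V')}\Bigr|\le Ne^{-j/N},\qquad 1\le j\le\frac{\ln n}{N}.
\end{equation}
The inequality is regarded as false if an empirical moment vanishes. An $N$-fit is also an $(N+1)$-fit, and \eqref{fit} is void for $N>\ln n$. Let $(\widehat\alpha,\widehat W,\widehat V)$ be an $N$-fit with the smallest possible $N$. Only the laws of $\widehat W$ and $\widehat V$ matter. The set of $N$-fits is weakly compact, so the choice can be made measurably. This estimator has no tuning parameter and does not use $K$.

\begin{thm}\label{T1}
Assume (A) and (R1). There is a constant $C$, depending only on $K$, such that for all $n\ge2$
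$$\pk{|\widehat\alpha-\alpha|>C/\ln^2n}\le C/\sqrt n .$$
\end{thm}

Next assume (R2), and suppose that the distribution function $G$ of $X$ is known. By Lemma \ref{abel} below $G\in GMDA(w)$, so we may take for $w$ the reciprocal of the mean excess function of $G$. Define
$$\widehat p_a(x):=\oG(\widehat\alpha x)\,\frac{m_r(\widehat W)}{m_r(\widehat V)},\qquad r:=\lceil v(\widehat\alpha x)\rceil .$$
For a positive sequence $\delta_n\to0$ let
$$I_n:=\{x>0:\ \exp(-\delta_n\ln^2n)\le p_a(x)\le\delta_n\}.$$

\begin{thm}\label{T2}
Assume (A) and (R2). There are $\ve_n\to0$ and $C$, depending only on $K$, $F$, $G$ and $(\delta_n)$, such that
$$\mathbf P\Bigl\{\sup_{x\in I_n}\Bigl|\frac{\widehat p_a(x)}{p_a(x)}-1\Bigr|>\ve_n\Bigr\}\le\frac C{\sqrt n}.$$
\end{thm}

{\bf Remarks:} (a) The proofs use only \eqref{rep}, with $\alpha\in[1/K,K]$. Hence $Z$ may be any non-negative, positively homogeneous function of degree one of a scale mixture in $\mathbb R^d$, provided that the corresponding $W$ belongs to $\DD_K$.

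(b) Theorem \ref{T2} needs some information on the marginal tail, since $F$ can be altered beyond the range of the sample without violating (R2).

(c) For fixed $N$ and $\beta$, the constraints \eqref{DK} and \eqref{fit} are linear in the laws of $W'$ and $V'$ once \eqref{fit} is exponentiated. We have not optimised the constants, and make no claim about performance in samples of moderate size.

\section{Estimation For a Generalised Gamma Radius}
We now drop the assumption that a margin is known. Let $\Gamma_q$ be a gamma variable with shape $q$ and scale 1, and suppose that
\begin{itemize}
\item[(R3)] $R\eqd\sigma\Gamma_q^{\tau}$ with unknown $\sigma,q,\tau\in[1/K,K]$.
\end{itemize}
Then (R2) holds with $\lambda=1/\tau$. The Gaussian, Weibull and gamma-type Kotz radii are included.

Call $Z'=\sigma'\Gamma_{q'}^{\tau'}W'$ a \emph{gamma $N$-fit} if $\sigma',q',\tau'\in[1/N,N]$, $W'\in\DD_N$ and
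$$|\ln\widehat m_j(Z)-\ln m_j(Z')|\le Ne^{-j/N},\qquad 1\le j\le N^{-1}\ln n.$$
Choose such a fit with the smallest possible $N$. Put $\widetilde\lambda:=1/\tau'$, and let $\widetilde p_a$ be the survivor function of the fitted law.

\begin{thm}\label{T3}
Assume (A) and (R3). There are $\ve_n\to0$ and $C$, depending only on $K$ and $(\delta_n)$, such that with probability at least $1-C/\sqrt n$
$$|\widetilde\lambda-\lambda|\le\frac C{\ln^2n}\qquad\text{and}\qquad\sup_{x\in I_n}\Bigl|\frac{\widetilde p_a(x)}{p_a(x)}-1\Bigr|\le\ve_n .$$
\end{thm}

Although our estimators use the whole sample, the model is needed only in the tail.

\begin{prop}\label{P}
Let $(X,Y)$ satisfy (A) and (R2). Let $(X^*,Y^*)$ be any random vector such that, for some $\kappa>0$ and as $x\to\infty$,
\begin{align*}
\pk{X^*>x}&=\oG(x)\,[1+O(\oG(x)^\kappa)],\\
\pk{X^*>x,Y^*>ax}&=p_a(x)\,[1+O(p_a(x)^\kappa)].
\end{align*}
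Then Theorems \ref{T1} and \ref{T2}, and under (R3) also Theorem \ref{T3}, remain true for samples from $(X^*,Y^*)$. The constants now depend on the laws of both vectors.
\end{prop}

\section{Lower Bounds}
The orders in the preceding theorems are sharp for every Weibull index and every direction.

\begin{thm}\label{T4}
Let $\lambda,a>0$ and $R=\Gamma_2^{1/\lambda}$. There exist $K$ and $c>0$, and for each $n\ge2$ two laws $\mathbf P_n^\pm$ of the form \eqref{model} satisfying (A), with the following properties. All their marginal distributions coincide and do not depend on $n$, and
\begin{itemize}
\item[(i)] the laws of samples of size $n$ are at total variation distance at most $2/n$;
\item[(ii)] the corresponding constants satisfy $\alpha_n^--\alpha_n^+\ge c/\ln^2n$;
\item[(iii)] for every $\delta>0$ the joint survivor probabilities satisfy
$$\liminf_{n\to\infty}\ \inf_{x^\lambda\ge\delta\ln^2n}\ p^+_{a,n}(x)/p^-_{a,n}(x)>1.$$
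\end{itemize}
\end{thm}

{\bf Remarks:} (a) By (i) and (ii), every estimator of $\alpha$ has error at least $c/(2\ln^2n)$ with probability at least $1/2-1/n$ under one of the two laws. So the rate in Theorem \ref{T1} is minimax optimal for $K$ large enough.

(b) Consider all laws satisfying (A) with this $K$, this radius and these margins, and let $x_n\to\infty$. Then $\ln(1/p_a(x_n))\asymp x_n^\lambda$ uniformly. By Theorems \ref{T2} and \ref{T4}, \emph{$p_a(x_n)$ can be estimated with relative error tending to zero in probability, uniformly over the class, if and only if $x_n^\lambda=o(\ln^2n)$}.

(c) The angular vectors in the proof have densities, and for $\lambda=2$ the margins are Gaussian. The theorem does not exclude faster rates in submodels, for instance when $(U_1,U_2)$ is known to lie on a curve.

\section{Three Applications}
\subsection{Residual Tail Dependence}
Let $a=1$, assume (A) and (R2), and suppose that $U_2$ also has upper endpoint 1. With $G_1,G_2$ the marginal distribution functions, put
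$$\eta:=\lim_{u\downarrow0}\frac{\ln u}{\ln\pk{X>G_1^{-1}(1-u),\,Y>G_2^{-1}(1-u)}}.$$
If $T$ has upper endpoint $\theta\in(0,\infty)$, then for $0<\theta'<\theta$
$$\oF(x/\theta')\pk{T>\theta'}\le\pk{RT>x}\le\oF(x/\theta),\qquad x>0.$$
Hence $\ln\pk{RT>x}\sim\theta^{-\lambda}\ln\oF(x)$. Both marginal quantiles are therefore equivalent to $F^{-1}(1-u)$, and we recover the known formula $\eta=\alpha^{-\lambda}$.

If $\lambda$ is known, Theorem \ref{T1} gives $\widehat\alpha^{-\lambda}-\eta=O_P(\ln^{-2}n)$. Under (R3), Theorem \ref{T3} gives the same rate for $\widehat\alpha^{-\widetilde\lambda}$ with all parameters unknown. By Theorem \ref{T4} the rate is minimax optimal in both cases.

\subsection{Conditional Excess Distribution}
For $x>0$, $s,t\ge0$ and $a':=(ax+t)/(x+s)$ we have
$$\pk{X-x>s,\,Y-ax>t\mid X>x,\,Y>ax}=p_{a'}(x+s)/p_a(x).$$
Let $x,s,t$ depend on $n$, and suppose that (A) holds for $a$ and $a'$ with a fixed $K$. The bounds in Theorems \ref{T2} and \ref{T3} do not depend on the direction. So, in the setting of either theorem, the ratio of the two estimates has vanishing relative error, provided that both probabilities tend to zero and are at least $\exp(-o(\ln^2n))$. The normalised excesses need not have a limit law.

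\subsection{Convex Limit Sets}
Let $\boldsymbol X=R\boldsymbol U$ in $\mathbb R^d$, with $R$ satisfying (R2). Suppose that $\boldsymbol U$ takes values in a convex body $\mathcal S$, on which its density is bounded away from $0$ and $\infty$. Assume that the origin is interior to $\mathcal S$ and that $\max_{u\in\mathcal S}u_1=1$. Then $\mathcal S$ is the limit set of the scaled sample cloud. We claim that it can be estimated with Hausdorff error $O_P(\ln^{-2}n)$ when $F$ is unknown.

Let $h$ be the support function of $\mathcal S$ and $e$ a unit vector. Shrinking the cap $\{u\in\mathcal S:\langle e,u\rangle>(1-2s)h(e)\}$ by the factor $1/2$ towards a maximiser of $\langle e,\cdot\rangle$ maps it into the cap with $s$ in place of $2s$. Hence the variables $\langle e,\boldsymbol U\rangle_+/h(e)$ are doubling, uniformly in $e$.

Put $\ve:=\ln^{-2}n$ and take an $\ve$-net of the unit sphere with $O(\ve^{1-d})$ points. Apply Theorem \ref{T1} to $Z=\langle e,\boldsymbol X\rangle_+$ for each $e$ in the net. With probability tending to 1, all the resulting estimates satisfy $|1/\widehat\alpha_e-h(e)|\le C\ve$. Let $\widehat{\mathcal S}$ be the intersection of the half-spaces $\langle e,u\rangle\le1/\widehat\alpha_e$. It contains $(1-C'\ve)\mathcal S$. Each $u\in\widehat{\mathcal S}$ satisfies $\langle e,u\rangle\le h(e)+C'\ve+\ve|u|$ for every unit vector $e$. Taking $e=u/|u|$ shows that $|u|$ is bounded, and the claim follows.

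\section{Proofs}
Unless indicated otherwise, $C$ denotes a constant which depends only on $K$ and may change from line to line. For standard facts on regular variation and the Gumbel domain we refer to Bingham et al.\ (1987) and Resnick (2008).

\medskip
\textsc{Proof of Lemma \ref{basic}.} Let $E$ be a unit exponential variable.

(i) We have $m_r(T)=\pk{T>e^{-E/r}}$ and $1-e^{-2y}\le2(1-e^{-y})$. Hence $m_{r/2}(T)\le Bm_r(T)$ for $r>0$, and iteration gives \eqref{DK} for $u\ge1$. The case $u<1$ then follows from $m_1(T)\ge\pk{T>1/2}/2\ge1/(2B^2)$.

(ii) This is immediate from \eqref{DK}.

(iii) We can write $\oF(x)=c(x)\exp(-\int_0^xw^*)$ with $c(x)\to c>0$ and $w^*\sim w$. Karamata's theorem gives the first claim. Thus $R\eqd b(E)$, where $b$ is non-decreasing and regularly varying with index $1/\lambda$. Clearly $m_j(R)\ge e^{-j}b(j)^j$. Fix $\beta>1/\lambda$. By Potter's bounds there is $B$ such that $b(t)\le Bb(j)\max(1,t/j)^\beta$ for all $t>0$ and $j\ge1$. Hence
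$$m_{2j}(R)\le(Bb(j))^{2j}\bigl[1+j^{-2\beta j}\Gamma(2\beta j+1)\bigr],$$
and Stirling's formula yields (R1). \qed

\medskip
We shall use the weight
$$\omega_r(t):=\begin{cases}(1+r(1-t))^{-K-1},&0\le t\le1,\\ t^{2r},&t>1.\end{cases}$$

\begin{lem}\label{weight}
Let $T\ge0$ and $r\ge2$. If $m_u(T)\le B\bigl(\frac{1+r}{1+u}\bigr)^Km_r(T)$ for $u\in\{0\}\cup[2,r]$, then $\E[\omega_r(T);T\le1]\le CBm_r(T)$.
\end{lem}
\begin{proof}
Let $y\ge1$ and $u:=r/y$. The event $\{1+r(1-T)\le y\}$ implies $T\ge1-1/u$. If $u\ge2$, its probability is at most $4m_u(T)\le4By^Km_r(T)$ by Markov's inequality. If $u<2$, it is at most $1\le B(1+r)^Km_r(T)\le B(3y)^Km_r(T)$. Now integrate against $(K+1)y^{-K-2}\,dy$ over $[1,\infty)$.
\end{proof}

The next lemma is a uniform form of the product asymptotics which Hashorva et al.\ (2010, Theorem 3.1) give for regularly varying factors.

\begin{lem}\label{abel}
Assume (R2). If $x\to\infty$ and $r/v(x)\to1$, then uniformly in $T\in\DD_K$
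$$\pk{RT>x}\sim\oF(x)\,m_r(T).$$
\end{lem}
\begin{proof}
The functions $f_x(s):=\oF(xe^{s/r})/\oF(x)$ converge to $e^{-s}$ locally uniformly on $[0,\infty)$. For large $x$ and all $y\ge x$ we have $v(y)\ge r/2$, and so
$$\oF(ye^{2/r})\le\oF(y+1/w(y))\le\oF(y)/2.$$
Thus $f_x(s)\le2^{1-s/2}$, and consequently $\sup_{s\ge0}(1+s)^{K+1}|f_x(s)-e^{-s}|\to0$. Substituting $s=-r\ln T\ge r(1-T)$ and taking expectations, we find
$$|\pk{RT>x}/\oF(x)-m_r(T)|\le o(1)\,\E\omega_r(T).$$
Lemma \ref{weight} completes the proof.
\end{proof}

\begin{lem}\label{poly}
For integers $k\ge1$ and $1\le r\le k^2$ there is a polynomial $Q$ of degree at most $k$, whose coefficients have absolute sum at most $6^k$, such that
$$|t^r-Q(t)|\le Crk^{-2}\omega_r(t),\qquad t\ge0.$$
\end{lem}
\begin{proof}
Let $J$ be the probability density on $[-\pi,\pi]$ proportional to
$$\Bigl(\frac{\sin(ly/2)}{\sin(y/2)}\Bigr)^{2K+6},\qquad l:=\lfloor k/(K+3)\rfloor+1.$$
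This Jackson kernel is an even trigonometric polynomial of degree at most $k$. It satisfies $\int|y|^iJ(y)\,dy\le Ck^{-i}$ for $0\le i\le2K+4$; see DeVore and Lorentz (1993, Chapter 7). The numbers $d_i:=\int\cos(iy)J(y)\,dy$ vanish for $i>k$, and satisfy $|d_i|\le1$ and $0\le1-d_i\le Ci^2/k^2$.

Write $f(\phi):=\cos^{2r}(\phi/2)=\sum_ic_i\cos i\phi$, where $c_i\ge0$ and $\sum_ic_i=1$. With $\mathsf T_i$ the Chebyshev polynomials, we have $t^r=\sum_ic_i\mathsf T_i(2t-1)$. Define
$$Q(t):=\sum_ic_id_i\mathsf T_i(2t-1).$$
The coefficients of $\mathsf T_i(2t-1)$ alternate in sign, so their absolute sum is $\mathsf T_i(3)\le6^i$. This gives the bound on the coefficients of $Q$.

For $t=\cos^2(\phi/2)\in[0,1]$ we have $Q(t)=(f*J)(\phi)$ and
$$|f''(\phi)|=\tfrac r2\,|(2r-1)(1-t)t^{r-1}-t^r|\le Cr\omega_r(t).$$
Moreover $1+r\sin^2(\phi/2)\le2(1+rz^2)\bigl(1+r\sin^2((\phi+z)/2)\bigr)$ for all real $z$. Since $J$ is even and $r\le k^2$, Taylor's formula gives
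$$|t^r-Q(t)|\le Cr\omega_r(t)\int y^2(1+ry^2)^{K+1}J(y)\,dy\le Crk^{-2}\omega_r(t).$$
For $t=\cosh^2(\phi/2)>1$ we have
\begin{align*}
0\le t^r-Q(t)&=\sum_ic_i(1-d_i)\cosh i\phi\le Ck^{-2}\frac{d^2}{d\phi^2}\cosh^{2r}(\phi/2)\\
&\le Crk^{-2}(1+r(t-1))t^r\le Crk^{-2}t^{2r}.\qedhere
\end{align*}
\end{proof}

In the following lemma the factor $S$ represents the error in the scale and in the Weibull index. It need not be bounded.

\begin{lem}\label{key}
Let $T,T'\in\DD_K$. Let $S>0$ be such that $h(r):=\ln m_r(S)$ satisfies
\begin{equation}\label{hcond}
|h(r)-r(\xi+\zeta\ln r)|\le K\zeta r,\qquad r\ge1,
\end{equation}
for some $\xi\in[-K,K]$ and $\zeta\in[0,K]$. Put $D(r):=\ln m_r(ST')-\ln m_r(T)$, and suppose that for an integer $M$
\begin{equation}\label{Dcond}
|D(j)|\le Ke^{-j/K},\qquad j=1,\dots,M.
\end{equation}
There is $C$, depending only on $K$, such that if $M\ge C$, then
\begin{equation}\label{k1}
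\zeta+|\xi+\zeta\ln M^2|\le C/M^2,
\end{equation}
and for all integers $1\le r\le M^2/C$
\begin{equation}\label{k2}
\Bigl|\ln\frac{m_r(T')}{m_r(T)}\Bigr|\le Ke^{-r/K}+C\frac r{M^2}\ln\frac{M^2}r .
\end{equation}
\end{lem}
\begin{proof}
Put $\Phi(r):=r(\zeta+|\xi+\zeta\ln r|)$. For $r,L\ge1$ we have $|h(r)|\le K\Phi(r)$ and
\begin{equation}\label{Phi}
\frac L{1+\ln L}\,\Phi(r)\le\Phi(Lr)\le L(1+\ln L)\,\Phi(r).
\end{equation}
In particular $\Phi$ is non-decreasing.

\emph{Step 1.} We show that for each $B$ there is $C_B$, depending only on $K$ and $B$, such that for integers $r$
\begin{equation}\label{step}
M<r\le M^2/C_B,\quad\Phi(r)\le B\qquad\Longrightarrow\qquad|D(r)|\le C_B\,r/M^2 .
\end{equation}
Let $\ell:=\lfloor M/2\rfloor$ and $k:=\lfloor\ell/(3K)\rfloor$. The premise forces $M>C_B$. Taking $C_B$ large, we may therefore assume that $k\ge M/(12K)$ and $r\le k^2$. Take $Q$ from Lemma \ref{poly} with $r-\ell$ in place of $r$, and set $P(t):=t^\ell Q(t)$. As $r-\ell\ge r/2$,
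$$|t^r-P(t)|\le CrM^{-2}\omega_r(t),\qquad t\ge0.$$
By \eqref{Phi} we have $|h|\le4KB$ on $[1,2r]$. Hence $ST'$ satisfies the hypothesis of Lemma \ref{weight} with constant $Ke^{8KB}$, and $m_{2r}(ST')\le e^{8KB}m_r(ST')$. It follows that
$$\E\omega_r(ST')\le Ce^{8KB}m_r(ST'),\qquad\E\omega_r(T)\le Cm_r(T).$$
The polynomial $P$ involves only powers $j$ with $\ell\le j\le\ell+k\le M$. For these, \eqref{Dcond} and $m_j(T)\le1$ give $|m_j(ST')-m_j(T)|\le Ce^{-3k}$. Since $m_r(T)\ge K^{-1}(1+k^2)^{-K}$,
$$|\E P(ST')-\E P(T)|\le C6^ke^{-3k}\le CM^{-2}m_r(T).$$
Combining the last three displays, we obtain
$$|m_r(ST')-m_r(T)|\le Ce^{8KB}\frac r{M^2}\,[m_r(ST')+m_r(T)].$$
This proves \eqref{step} for $C_B$ large enough.

\emph{Step 2.} We prove \eqref{k1}, which says that $\Phi(M^2)\le C$. We may assume that $\Phi$ is not identically zero. Let $r_0$ be the least positive integer with $\Phi(r_0)\ge1$. From $\Phi(1)\le2K$ and \eqref{Phi} we get $\Phi(r_0)\le4K$.

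Put $L_0:=\lceil e^{2K+1}\rceil$, let $L$ be a positive integer to be chosen, and set
$$r_1:=Lr_0,\qquad r_2:=L_0r_1,\qquad B:=4KL_0L(1+\ln(L_0L)).$$
Then $\Phi(r_2)\le B$. Suppose that $r_2\le M^2/C_B$. By \eqref{Dcond} and \eqref{step}, $|D(r)|\le K$ for all positive integers $r\le r_2$. For $i=1,2$ write
$$h(r_i)=h(r_0)+D(r_i)-D(r_0)+\ln\frac{m_{r_i}(T)}{m_{r_0}(T)}-\ln\frac{m_{r_i}(T')}{m_{r_0}(T')}.$$
By \eqref{DK}, both logarithms lie in $[-\ln K-K\ln(L_0L),0]$. Hence $|h(r_i)|\le H:=C(1+\ln L)$, where $C$ does not depend on $L$. Now \eqref{hcond} gives
$$|\xi+\zeta\ln r_i|\le H/r_1+K\zeta,\qquad i=1,2.$$
Subtracting and using $\ln L_0\ge2K+1$, we find $\zeta r_1\le2H$. Therefore $\Phi(r_1)\le(2K+3)H$. On the other hand, $\Phi(r_1)\ge L/(1+\ln L)$ by \eqref{Phi}. For a large enough $L$, depending only on $K$, this is a contradiction.

Consequently $r_0>M^2/C_1$ with $C_1:=L_0LC_B$. Thus $\Phi(\lfloor M^2/C_1\rfloor)<1$, and \eqref{Phi} yields $\Phi(M^2)\le C$.

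\emph{Step 3.} By \eqref{k1},
\begin{equation}\label{k3}
|\xi+\zeta\ln y|\le CM^{-2}(1+\ln(M^2/y)),\qquad1\le y\le M^2.
\end{equation}
Hence $|h(r)|\le C(r/M^2)\ln(M^2/r)$ for $1\le r\le M^2/e$. The left side of \eqref{k2} equals $|D(r)-h(r)|$. So \eqref{k2} follows from \eqref{Dcond} and from \eqref{step} with $B=1$.
\end{proof}

\textsc{Proof of Theorem \ref{T1}.} By \eqref{rep}, (R1) and (A),
$$\frac{m_{2j}(Z)}{m_j(Z)^2}\le\frac{K^j}{m_j(W)}\le K_1^j,\qquad K_1:=K^22^K,$$
and the same holds for $X_+$. Chebyshev's inequality gives
$$\pk{|\widehat m_j(Z)/m_j(Z)-1|>e^{-j}/2}\le4(e^2K_1)^j/n .$$
Fix an integer $N_0\ge\max(K^2,2\ln(e^2K_1))$ and put $M:=\lfloor N_0^{-1}\ln n\rfloor$. Let $E_n$ be the event that $|\ln\widehat m_j-\ln m_j|\le e^{-j}$ for $1\le j\le M$, for both $Z$ and $X_+$. Summing over $j$ gives $\mathbf P(E_n)\ge1-16/\sqrt n$.

Fix a sample in $E_n$. The moments of $R$ cancel in $m_j(Z)/m_j(X_+)$, so $(\alpha,W,V)$ is an $N_0$-fit. By minimality, so is $(\widehat\alpha,\widehat W,\widehat V)$. Subtracting the two instances of \eqref{fit}, we obtain
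$$\Bigl|\ln\frac{(\widehat\alpha/\alpha)^j\,m_j(W)\,m_j(\widehat V)}{m_j(V)\,m_j(\widehat W)}\Bigr|\le2N_0e^{-j/N_0},\qquad1\le j\le M.$$
Apply Lemma \ref{key} with $N_0^2$ in place of $K$ and
$$T=V\widehat W,\qquad T'=W\widehat V,\qquad S=\widehat\alpha/\alpha,\qquad\xi=\ln(\widehat\alpha/\alpha),\qquad\zeta=0.$$
For large $n$, \eqref{k1} gives $|\ln(\widehat\alpha/\alpha)|\le C/\ln^2n$. The remaining values of $n$ are covered by enlarging $C$. \qed

\medskip
\textsc{Proof of Theorem \ref{T2}.} By Lemma \ref{basic} we may enlarge $K$ so that (R1) holds. It suffices to prove $\widehat p_a(x)\sim p_a(x)$ along any sequence of laws with the given $K,F,G$, of samples in $E_n$, and of points $x\in I_n$.

Every $T\in\DD_K$ satisfies $\pk{T>1/2}\ge m_r(T)-2^{-r}\ge1/C$ for a suitable $r$ depending only on $K$. Therefore
\begin{equation}\label{crude}
\oF(2\alpha x)/C\le p_a(x)\le\oF(\alpha x).
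\end{equation}
It follows that $x\to\infty$ and, by Lemma \ref{basic}(iii), that $v(\alpha x)=o(\ln^2n)$. Since $\widehat\alpha/\alpha=1+O(\ln^{-2}n)$, we have $\widehat\alpha x=\alpha x+o(1/w(\alpha x))$. Hence
$$\oF(\widehat\alpha x)\sim\oF(\alpha x),\qquad r=\lceil v(\widehat\alpha x)\rceil\sim v(\alpha x).$$
In particular $r\to\infty$ and $r=o(M^2)$. So \eqref{k2}, with $T,T'$ as in the preceding proof, gives $m_r(V)m_r(\widehat W)\sim m_r(W)m_r(\widehat V)$. Two applications of Lemma \ref{abel} now yield
$$\widehat p_a(x)\sim\oF(\widehat\alpha x)\,\frac{m_r(V)m_r(\widehat W)}{m_r(\widehat V)}\sim\oF(\alpha x)\,m_r(W)\sim p_a(x).$$
This completes the proof. \qed

\medskip
\textsc{Proof of Theorem \ref{T3}.} By Stirling's formula, (R3) implies (R1) with a constant depending only on $K$. Define $N_0$, $M$ and $E_n$ accordingly. On $E_n$ the true variable $Z\eqd(\sigma/\alpha)\Gamma_q^\tau W$ is a gamma $N_0$-fit, and hence so is the chosen fit.

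Put $q_0:=N_0+1$. For $q'\in[1/N_0,N_0]$ we have $\Gamma_{q'}\eqd\Gamma_{q_0}B$, where $B$ is beta distributed with parameters $q'$ and $q_0-q'$. Moreover $m_r(B)\asymp(1+r)^{q'-q_0}$ uniformly in $q'$ and $r\ge0$. By Lemma \ref{basic}(ii), the true and the fitted variable can thus be written, in some order, as
$$Z_i\eqd\sigma_i\Gamma_{q_0}^{\tau_i}T_i,\qquad T_i\in\DD_{K'},\qquad i=1,2,$$
with $\tau_1\le\tau_2$ and $K'$ depending only on $K$.

The variable $\ln\Gamma_{q_0}$ is self-decomposable (Shanbhag and Sreehari (1977)). That is, for every $c\in(0,1]$ it has the law of $c\ln\Gamma_{q_0}$ plus an independent term. Hence $\sigma_2\Gamma_{q_0}^{\tau_2}\eqd\sigma_1\Gamma_{q_0}^{\tau_1}S$ for some $S>0$. With $\psi$ the digamma function,
$$\ln m_r(S)=r\ln\frac{\sigma_2}{\sigma_1}+r\int_{\tau_1}^{\tau_2}\psi(q_0+ru)\,du .$$
Here $|\psi(q_0+ru)-\ln r|\le C$ for $r\ge1$. So, after enlarging the constant, \eqref{hcond} holds with $\xi=\ln(\sigma_2/\sigma_1)$ and $\zeta=\tau_2-\tau_1$. Furthermore, for $j\le M$,
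$$|\ln m_j(ST_2)-\ln m_j(T_1)|=|\ln m_j(Z_2)-\ln m_j(Z_1)|\le2N_0e^{-j/N_0}.$$
Lemma \ref{key} therefore applies with $T=T_1$ and $T'=T_2$. It gives $\tau_2-\tau_1\le C/M^2$, which is the claim about $\widetilde\lambda$.

For the second claim we again argue along sequences, with $x\in I_n$. Put $y_i:=(x/\sigma_i)^{1/\tau_i}$, so that
$$\pk{Z_i>x}=\pk{\Gamma_{q_0}T_i^{1/\tau_i}>y_i}.$$
Let $y$ be the one of $y_1,y_2$ that belongs to the true law. As in \eqref{crude}, $y\to\infty$ and $y=o(M^2)$. We have
$$\tau_2\ln(y_1/y_2)=\xi+\zeta\ln y_1,\qquad\tau_1\ln(y_1/y_2)=\xi+\zeta\ln y_2 .$$
Thus \eqref{k3} gives $\ln(y_1/y_2)=o(1/y)$, and so $y_1-y_2\to0$.

Let $r:=\lceil y/\tau_1\rceil$. Then $r\tau_i\sim y_i$ for $i=1,2$. Lemma \ref{abel} for the radius $\Gamma_{q_0}$, for which $v(y)=y$, gives
$$\pk{Z_i>x}\sim\pk{\Gamma_{q_0}>y_i}\,m_{r\tau_i}(T_i^{1/\tau_i})=\pk{\Gamma_{q_0}>y_i}\,m_r(T_i).$$
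The first factors for $i=1,2$ are equivalent because $y_1-y_2\to0$. The second factors are equivalent by \eqref{k2}. \qed

\medskip
\textsc{Proof of Proposition \ref{P}.} Here constants may depend on both laws. Let $Z^*:=\min(X^*,Y^*/a)_+$. As shown in Section 5.1, $-\ln p_a$ is regularly varying with index $\lambda$. So there is $\theta>1$ such that $p_a(x)^{1+\kappa}\le p_a(\theta x)$ for large $x$. Hence
$$|\pk{Z^*>x}-p_a(x)|\le Cp_a(\theta x),\qquad x>0.$$
Integration against $jx^{j-1}dx$ gives $|m_j(Z^*)/m_j(Z)-1|\le C\theta^{-j}$. All these moments are positive, so also $|\ln m_j(Z^*)-\ln m_j(Z)|\le C\theta^{-j}$ for $j\ge1$. The same holds for $X^*_+$ and $X_+$, after decreasing $\theta$ if necessary.

The variance bound in the proof of Theorem \ref{T1} thus persists with a larger $K_1$. Define $E_n$ for the starred variables, with $N_0$ so large that also $2e^{-j}+2C\theta^{-j}\le N_0e^{-j/N_0}$ for all $j\ge1$. On $E_n$ the parameters of $(X,Y)$ still form an $N_0$-fit, and under (R3) a gamma $N_0$-fit. The proofs use nothing else about the sample. Finally, the starred tails are equivalent to the unstarred ones and may replace them in the statements. \qed

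\medskip
\textsc{Proof of Theorem \ref{T4}.} Here constants may depend on $\lambda$ and $a$. Put $k:=\lceil3\ln n\rceil$ and
$$b_i:=\frac{7+\cos(i\pi/(k+1))}8,\qquad0\le i\le k+1.$$
Let $g=(-1)^{i-1}$ on $(b_i,b_{i-1})$ for $1\le i\le k+1$, and let $g=0$ on $(0,3/4)$. Thus $g((7+\cos\phi)/8)=\sgn\sin((k+1)\phi)$ for almost all $\phi\in(0,\pi)$. This square wave contains only frequencies which are multiples of $k+1$, whereas $\cos^j\phi\,\sin\phi$ is a sine polynomial of degree $j+1$. We obtain the classical orthogonality relations
\begin{equation}\label{orth}
\int_0^1b^jg(b)\,db=0,\qquad0\le j\le k-1.
\end{equation}
Under $\mathbf P_n^\pm$ let $(U_1,U_2)=B^{1/\lambda}(\cos\Theta,\sin\Theta)$, where $(B,\Theta)$ has the density
$$\frac{1\pm g(b)\sgn(\sin2\theta)}{2\pi},\qquad0<b<1,\quad0<\theta<2\pi.$$
Reflection in either coordinate axis changes the sign of $\sin2\theta$. So both $U_1$ and $U_2$ have the law they would have for $g=0$. In particular the margins are fixed, and $V\in\DD_K$ for some fixed $K$ by Lemma \ref{basic}.

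\emph{Condition (A) and claim (ii).} Let $B_\pm$ have density $1\pm g$ on $(0,1)$, and let $I$ be a Bernoulli variable with mean $1/4$. Put
$$A:=\sqrt{1+a^2}\,\min(\cos\Theta',\,a^{-1}\sin\Theta'),$$
with $\Theta'$ uniform on $(0,\pi/2)$. Then $A\in[0,1]$, and $\pk{A>1-s}/s$ has a finite positive limit as $s\downarrow0$. The upper endpoints of $B_+$ and $B_-$ are $b^+=1$ and $b^-=b_1$. Since $\min(U_1,U_2/a)$ is positive only in the first quadrant,
$$\alpha_n^\pm=\sqrt{1+a^2}\,(b^\pm)^{-1/\lambda},\qquad W\eqd I\,(B_\pm/b^\pm)^{1/\lambda}A .$$
As $1-b_1\asymp k^{-2}$, claim (ii) follows.

The length $b_{i-1}-b_i$ is proportional to $\sin((2i-1)\pi/(2k+2))$. So each of these intervals is at most three times as long as its right neighbour. Consequently $1\pm g\ge1$ on at least a quarter of $(b^\pm-s,b^\pm)$, and
$$s/4\le\pk{B_\pm>b^\pm-s}\le2s,\qquad0<s\le b^\pm.$$
By Lemma \ref{basic}, (A) holds with $K$ independent of $n$.

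\emph{Claim (i).} An observation is a function of $(\Gamma_2B,\Theta)$. Given $B=b$, the variable $\Gamma_2B$ has density $f_b(y)=yb^{-2}e^{-y/b}$. So the total variation distance for one observation is at most
$$\int_0^\infty\Bigl|\int_{3/4}^1g(b)f_b(y)\,db\Bigr|\,dy .$$
On the complex disc $|b-7/8|\le1/4$ we have $\operatorname{Re}(1/b)\ge8/9$, and $|f_b(y)|\le3ye^{-8y/9}$. By Cauchy's estimate, on $[3/4,1]$ the function $b\mapsto f_b(y)$ differs from its Taylor polynomial of degree $k-1$ at $7/8$ by at most $3ye^{-8y/9}2^{1-k}$. In view of \eqref{orth}, the distance is at most $2^{1-k}\le2/n^2$. This proves (i).

\emph{Claim (iii).} Put $y:=(x\sqrt{1+a^2})^\lambda$, and let $B_0$ be uniform on $(0,1)$. Then
$$p^\pm_{a,n}(x)=\tfrac14\pk{\Gamma_2B_\pm A^\lambda>y},\qquad\overline p:=\frac{p^+_{a,n}(x)+p^-_{a,n}(x)}2=\tfrac14\pk{\Gamma_2B_0A^\lambda>y}.$$
By Lemma \ref{abel}, as $y\to\infty$ and uniformly in $n$,
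$$\frac{p^+_{a,n}(x)}{\overline p}\sim\frac{m_y(B_+)}{m_y(B_0)}=1+\Delta,$$
where
$$\Delta:=(y+1)\int_0^1g(b)b^y\,db=1+2\sum_{i=1}^k(-1)^ib_i^{y+1}+(-1)^{k+1}b_{k+1}^{y+1}.$$
Take any sequence with $n\to\infty$ and $x^\lambda\ge\delta\ln^2n$. Passing to a subsequence, we may assume that $y/k^2\to u\in(0,\infty]$. Then $b_i^{y+1}\to z^{i^2}$ for each $i\ge1$, where $z:=e^{-\pi^2u/16}\in[0,1)$. Also $b_i^{y+1}\le e^{-c\delta i^2}$ for some $c>0$. Dominated convergence and Gauss's product formula give
$$\Delta\to1+2\sum_{i\ge1}(-1)^iz^{i^2}=\prod_{i\ge1}\frac{1-z^i}{1+z^i}>0.$$
Thus $p^+_{a,n}(x)/\overline p$ has a limit greater than 1 along the subsequence, which proves (iii). \qed

\end{document}
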